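# Separating Gradient Clipping from Momentum Clipping near the Byzantine Breakdown Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under heavy-tailed noise, a federated client can clip each stochastic gradient before averaging, or average first and clip the momentum. Tao et al. state the same Byzantine-resilient rate for both designs. We separate them when the honest margin $\nu=(n-2f)/n$ is small, where $f$ of the $n$ clients are Byzantine. For smooth non-convex losses whose stochastic gradients have a bounded $h$-th moment, $h\in(1,2]$, gradient clipping needs $\Theta(\log(1/\nu))$ times as many rounds as one trusted client, while momentum clipping needs $\Theta(\nu^{-1/(h-1)})$ times as many. These worst-case bounds hold for the best constant parameters and the best permutation-invariant, unanimous aggregation rule that stores no past messages. They assume that $n-2f$ is at least logarithmic and that the target accuracy is small but above the heterogeneity floor. For $n=2f+1$, homogeneous data and a sufficiently noisy gradient oracle, we also treat every robust rule combined with adaptive nonnegative step sizes. There, gradient clipping is optimal among all zero-respecting client procedures. Clients that first average with predetermined nonnegative weights pay a factor $\widetilde\Theta(n^{1/(h-1)})$, once $n$ is at least polylogarithmic.**

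***Index Terms*—Federated learning, Byzantine resilience, heavy tails, lower bounds, breakdown point**

## I. Introduction

Byzantine-resilient federated learning (FL) commonly works in two stages. Clients average their stochastic gradients over time, and the server combines these averages with a robust rule [2]–[4]. To handle heavy-tailed noise, Tao et al. [1] add clipping and normalize the server's step. They ask whether clipping should be applied to the gradients or to the momentum, and conclude that the two choices have equivalent guarantees.

Their bounds grow polynomially in $1/\nu$ as the Byzantine fraction $\delta=f/n$ approaches one half, where $\nu=1-2\delta$. The finite-variance bounds in [4]–[6] do the same. This regime includes $n=2f+1$, the smallest system that can tolerate $f$ faults. We ask: *How much of this growth is necessary, and does the answer depend on where the clients clip?*

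### A. Our Contributions

Let $L$ be the smoothness, $\Delta$ the initial loss gap and $G^h$ the moment bound. Our unit is

$$\mathcal T_\epsilon:=\frac{L\Delta}{\epsilon^2}\Big(\frac G\epsilon\Big)^{q},\qquad q:=\frac h{h-1},$$

the usual number of rounds for one trusted client to reach gradient norm $\epsilon$ [8], [9].

**1. Lower Bounds for Every Tuning and Every Symmetric Rule:** Suppose that $\nu$ and $\epsilon$ are small and $n-2f$ is at least logarithmic. Then momentum clipping needs $\Omega(\mathcal T_\epsilon\nu^{-1/(h-1)})$ rounds, and gradient clipping needs $\Omega(\mathcal T_\epsilon\log(1/\nu))$ rounds (Theorem 1). This holds for all constant parameters and all permutation-invariant, unanimous rules that store no past messages. The hard instances are one-dimensional and homogeneous. For $h<2$, it follows that no retuning achieves the momentum-clipping bound stated in [1].

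**2. Matching Upper Bounds:** A classical majority rule attains both bounds, up to an additive error $O(H/\sqrt\nu)$ under heterogeneity $H$ (Theorem 2). The guarantee holds with high probability and has no $\log T$ factor, where $T$ is the number of rounds. Table I compares the results.

**3. Optimality of Gradient Clipping:** Let $n=2f+1$, $H=0$ and $G\ge2\sqrt{L\Delta}$, and allow general unbiased gradient oracles. For every robust rule and all adaptive nonnegative step sizes, zero-respecting clients need $\Omega(\mathcal T_\epsilon\log n)$ rounds. If $n$ is at least polylogarithmic, clients that first average with predetermined nonnegative weights need $\widetilde\Omega(\mathcal T_\epsilon n^{1/(h-1)})$ rounds (Theorem 3). The latter class contains every predetermined momentum or minibatch schedule.

TABLE I. ROUNDS DIVIDED BY $\mathcal T_\epsilon$, UNDER THE CONDITIONS OF COROLLARY 1.

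| | Gradient clipping | Momentum clipping |
|---|---|---|
| Stated in [1], with the optimal robustness coefficient | $\widetilde O(\nu^{-h/(2h-2)})$ | $\widetilde O(\nu^{-h/(2h-2)})$ |
| This paper | $\Theta(\log(1/\nu))$ | $\Theta(\nu^{-1/(h-1)})$ |

### B. Technical Challenges

The Byzantine clients need only $n-2f$ honest outliers to form a plausible honest set. The upper tail of the honest messages therefore matters more than their typical size. Clipping before averaging makes this tail exponential, whereas averaging first leaves it polynomial.

Two obstacles stand between this observation and a lower bound. First, an estimation error in one round does not prevent convergence. Errors may cancel, and the iterates are correlated with the noise stored in the momenta. We show that a short momentum window lets the adversary force an *entire trajectory that does not depend on the loss*. Second, a long window must be shown to cost rounds for every step size. We construct a loss on which the momentum carries the iterate past each stationary point it meets.

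### C. Notations

Norms are Euclidean, and $v[j]$ is coordinate $j$ of $v$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The map $\mathrm{clip}_\lambda$ projects onto the ball of radius $\lambda$ around the origin. Positive constants $c,C$, including those in asymptotic notation, depend only on $h$. A tilde hides logarithms.

## II. Related Work

**Byzantine-Resilient Optimization:** Karimireddy et al. [2] prove a lower bound for permutation-invariant methods that receive single stochastic gradients, and use local momentum to escape it. Our bound applies to the momenta themselves. The closest work is by Shi et al. [5]. For noise variance $\sigma^2$ and clients that send linear averages, they prove a lower bound of order $\kappa L\Delta\sigma^2/\epsilon^4$, where $\kappa$ is the robustness coefficient. In that result, and in the error floors of Ruan et al. [6], the aggregation rule is chosen adversarially. Such bounds leave open what a well-chosen rule can do, which is the question studied here. Normalized robust momentum is also analyzed in [7].

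**Heavy-Tailed Noise:** On one machine, clipping achieves the optimal dependence on $\epsilon$ [8], [9], and so does normalization without gradient clipping [10], [11]. Our results show that clipping individual gradients does matter near the breakdown point. For one-shot mean estimation, it is known that the error grows polynomially in $1/\nu$ under moment bounds and polylogarithmically under Gaussian tails [12]. We determine the corresponding costs in non-convex optimization.

**Tools:** The majority rule is from [13], [14], and the normalized descent inequality is from [1], [9]. We adapt Marton's coupling method [15], Pinelis's hyperbolic-cosine argument [18] and the zero-chain method [16], [17]. Fitting a one-dimensional loss to a prescribed trajectory is a resisting-oracle idea, as in [22]. Copying an honest client is the mimic attack of [3].

## III. Preliminaries

### A. Federated Learning Setup

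We use the model of [1]. The honest set $\mathcal H$ is fixed and has size $\bar n=n-f$, where $f<n/2$. Put $r=n-2f$, so that $\nu=r/n$. Client $i$ has loss $\mathcal L_i(x)=\mathbb E_{z\sim\mathcal D_i}\ell(x;z)$, and $\mathcal L_{\mathcal H}$ is the average of the honest losses. Training starts at $x_0=0$.

In round $t$, each honest client draws a fresh independent sample and computes an unbiased stochastic gradient $g_t^{(i)}$ at $x_{t-1}$. Byzantine clients see all past and present states and send arbitrary vectors.

**Assumption 1** (Smoothness and Gap)**.** Each $\nabla\mathcal L_i$ is $L$-Lipschitz, and $\mathcal L_{\mathcal H}(0)-\inf\mathcal L_{\mathcal H}\le\Delta$.

**Assumption 2** (Heterogeneity)**.** For all $x$, we have $\frac1{\bar n}\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)\|^2\le H^2$.

**Assumption 3** (Moments)**.** A stochastic gradient $g$ of client $i$ at any $x$ satisfies $\mathbb E\|g\|^h\le G^h$ and $\mathbb E\|g-\nabla\mathcal L_i(x)\|^h\le G^h$.

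An *instance* is a problem that satisfies these assumptions. The error of a run is

$$\mathcal E_T=\frac1T\sum_{t=1}^T\|\nabla\mathcal L_{\mathcal H}(x_{t-1})\|.$$

A method *succeeds* if $\Pr[\mathcal E_T\le\epsilon]\ge3/4$ for every instance and every attack.

### B. The Two Algorithms

Fix $\alpha\in(0,1]$, $\beta=1-\alpha$, $\eta>0$ and $\lambda\in(0,\infty]$, and let $m_0^{(i)}=0$. Algorithms 2 and 3 of [1] are as follows.

- **Gradient clipping (GC):** Client $i$ sets $m_t^{(i)}=\beta m_{t-1}^{(i)}+\alpha\,\mathrm{clip}_\lambda(g_t^{(i)})$ and sends $m_t^{(i)}$.
- **Momentum clipping (MC):** Client $i$ sets $m_t^{(i)}=\beta m_{t-1}^{(i)}+\alpha g_t^{(i)}$ and sends $\mathrm{clip}_\lambda(m_t^{(i)})$.

The server aggregates the messages into $\widehat m_t$ and sets $x_t=x_{t-1}-\eta\,\widehat m_t/\|\widehat m_t\|$. If $\widehat m_t=0$, we read the quotient as the first basis vector, so every step has length $\eta$.

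### C. Aggregation Rules

A rule is *$(\delta,\kappa)$-robust* [4] if, for every set $S$ of $\bar n$ inputs with mean $\bar v_S$, its output is within squared distance $\frac\kappa{\bar n}\sum_{i\in S}\|v_i-\bar v_S\|^2$ of $\bar v_S$. Every such rule has $\kappa\ge f/r$ [4]. Our first lower bound requires no bound on $\kappa$.

**Definition 1** (Admissible Rule)**.** A rule is admissible if, in each round, it is a Borel function of the $n$ current messages that is permutation-invariant and *unanimous*, meaning that it maps $(v,\dots,v)$ to $v$. The function may depend on the round, all problem parameters and the earlier iterates.

The geometric median, coordinate-wise median, trimmed mean and Krum are admissible, with or without nearest neighbor mixing, when ties are broken by value.

## IV. Limits of Both Algorithms under Every Admissible Rule

Throughout the lower bounds, set

$$a=4\epsilon,\qquad b=18a,$$

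and assume that $\epsilon\le c\,(G\wedge\sqrt{L\Delta})$ for a sufficiently small $c$.

### A. Forcing a Direction

The *overlap* of two probability laws $P,P'$ is $\int dP\wedge dP'$.

**Lemma 1** (Forced Sign)**.** Let $\Psi:\mathbb R^n\to\{-1,1\}$ be Borel and permutation-invariant. Let $\mathcal P$ be a family of laws on $\mathbb R$ whose pairwise overlaps are at least $\theta$, and put $\zeta=\exp(r/2-\bar n\theta/4)$. There is a sign $s$ such that, for every $P\in\mathcal P$,

$$\Pr_{V\sim P^{\otimes\bar n}}\big[\Psi(V,u)=s\text{ for some }u\in\mathbb R^f\big]\ge1-\zeta .$$

*Proof.* Let $E$ be the set of $v\in\mathbb R^{\bar n}$ for which no completion $u$ gives $+1$. Define $E'$ in the same way for $-1$. These sets are complements of analytic sets, so they are universally measurable.

No $v\in E$ and $v'\in E'$ agree in $r$ positions. Otherwise, some $\bar n-r=f$ positions contain all their disagreements. Complete each vector with the other's entries in those positions. The two completed lists are permutations of one another, yet $\Psi$ must take opposite values on them.

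Suppose the lemma fails. Then $P^{\otimes\bar n}(E)>\zeta$ and $P'^{\otimes\bar n}(E')>\zeta$ for some $P,P'\in\mathcal P$. Generate $V\sim P^{\otimes\bar n}(\cdot\mid E)$ and $V'\sim P'^{\otimes\bar n}(\cdot\mid E')$ one coordinate at a time. At coordinate $i$, maximally couple their conditional laws $Q_i,Q_i'$ given the earlier coordinates.

For $y,z\ge0$ we have $z\ge y/2-(\sqrt y-\sqrt z)^2$. Also, $\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(Q\|P)$. Hence

$$\int dQ_i\wedge dQ_i'\ \ge\ \frac\theta2-\mathrm{KL}(Q_i\|P)-\mathrm{KL}(Q_i'\|P').$$

By the chain rule, $\sum_i\mathbb E\,\mathrm{KL}(Q_i\|P)=-\log P^{\otimes\bar n}(E)<\log(1/\zeta)$, and likewise for $P'$. The expected number of agreements therefore exceeds $\bar n\theta/2-2\log(1/\zeta)=r$, a contradiction. □

The completion can be chosen measurably by the Jankov–von Neumann selection theorem.

We next construct noise whose averages remain large over every short window. For $0<\gamma\le1/2$, define

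$$W(\gamma)=\left\lfloor\Big(\frac{h-1}{100\gamma}\Big(\frac G{4b}\Big)^h\Big)^{\frac1{h-1}}\right\rfloor\ \ge\ c\,(G/\epsilon)^q\,\gamma^{-\frac1{h-1}}. \tag{1}$$

**Lemma 2** (Noise That Survives Averaging)**.** Let $1\le W\le W(\gamma)$ be an integer. Let $\xi$ have density $\frac{\gamma b}2(b\vee|y|)^{-2}$ on $|y|\le8bW$, with its remaining mass at zero. Then

$$\mathbb E|\xi|^h\le(G/4)^h,\qquad \mathbb E|\xi|\le\gamma b\log(14W),$$

$$\Pr[|\xi|>ub]\ge\frac\gamma{2u}\qquad(1\le u\le4W). \tag{2}$$

Moreover, for independent copies $\xi_s$ and at most $W$ nonnegative weights $w_s$, not all zero,

$$\Pr\Big[\sum_sw_s\xi_s>b\sum_sw_s\Big]\ge\frac\gamma{20}. \tag{3}$$

*Proof.* The density has total mass at most $2\gamma\le1$. Integration gives

$$\mathbb E|\xi|^h\le\frac{\gamma b^h(8W)^{h-1}}{h-1},\qquad \mathbb E|\xi|=\gamma b\Big(\frac12+\log 8W\Big),\qquad \Pr[|\xi|>ub]=\gamma\Big(\frac1u-\frac1{8W}\Big).$$

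These imply the first three claims.

For (3), normalize so that $\sum_sw_s=1$. The weights that are at least $1/(2W)$ sum to at least $1/2$. For each of them, (2) gives $\Pr[w_s|\xi_s|>b]\ge\gamma w_s/2$. Thus $\max_sw_s|\xi_s|>b$ with probability at least $1-e^{-\gamma/4}\ge\gamma/5$. Given the absolute values, the largest term is positive with probability $1/2$. Independently, the other terms have a nonnegative sum with probability at least $1/2$. □

### B. Three Necessary Conditions

Put

$$\nu_T=\frac{r+\log(4T)}n .$$

Define two losses on $\mathbb R$ by $F_\pm'(x)=\mathrm{clip}_a(Lx\mp a)$. Both are $L$-smooth and have gap $a^2/(2L)\le\Delta$. Since $|F_+'|+|F_-'|\ge a$ everywhere,

$$\text{every trajectory has }\mathcal E_T\ge2\epsilon\text{ for at least one of }F_+,F_-. \tag{4}$$

**Lemma 3** (Short Windows Fail)**.** Let $0<\gamma\le1/2$ and $W=W(\gamma)$. Suppose that an integer $j\ge1$ satisfies $(\gamma/20)^j\ge8\nu_T$ and $1/\alpha\le jW$. Then MC does not succeed with any admissible rule. The same holds for GC if $\lambda\ge9bW$.

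*Proof.* Give every honest client the loss $\ell(x;\xi)=F(x)+\xi x$, with $F\in\{F_+,F_-\}$ and $\xi$ from Lemma 2. Assumption 3 holds because $a+G/4\le G$. The gradients are bounded by $9bW$, so GC never clips.

*Overlap.* Along any deterministic trajectory, the honest momenta in round $t$ are independent copies of $\alpha(\mu+S)$. Here $\mu$ is deterministic, and

$$S=\sum_{s=0}^{t-1}\beta^s\xi_s,\qquad |\mu|\le aw,\qquad w=\sum_{s=0}^{t-1}\beta^s .$$

The first $t\wedge jW$ terms carry weight at least $w/2$, since $\beta^{jW}\le e^{-1}$. Split them into at most $j$ blocks of length at most $W$, and apply (3) to each block of nonzero weight. The remaining terms have a nonnegative sum with probability at least $1/2$. Using symmetry and $b/2\ge a$, we obtain

$$\Pr[|S|>aw]\ge(\gamma/20)^j\ge8\nu_T .$$

Sums of independent symmetric unimodal variables are symmetric unimodal [19]. So, apart from an atom at zero, $S$ has an even density that is nonincreasing on $(0,\infty)$. Two translates of its law at distance $2u$ therefore have overlap at least $\Pr[|S|>u]$. Consequently, the family $\mathcal P_t$ of laws of $\alpha(\mu+S)$, for $|\mu|\le aw$, has pairwise overlaps at least $8\nu_T$. Since $\bar n\ge n/2$, Lemma 1 applies to $\mathcal P_t$ with $\zeta\le1/(4T)$.

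*The forced trajectory.* Set $y_0=0$. Given $y_0,\dots,y_{t-1}$, let $\Psi_t$ map $n$ momenta to the normalized aggregate that the algorithm would compute after these iterates. For MC, this map includes the clipping. Lemma 1, applied to $\Psi_t$ and $\mathcal P_t$, supplies a sign $s_t$. Set $y_t=y_{t-1}-\eta s_t$. This sequence is deterministic and does not depend on $F$.

By (4), choose $F$ so that $(y_t)$ has error at least $2\epsilon$. Consider the momenta that the honest samples would produce along $(y_t)$. With probability at least $3/4$, they admit a completion with sign $s_t$ in every round $t\le T$. The Byzantine clients send such a completion, clipped in the case of MC, whenever one exists. On this event, induction gives $x_t=y_t$ for all $t$. □

**Lemma 4** (Small Thresholds Fail)**.** If $\lambda<\lambda_0:=9bW(1/2)$, then GC does not succeed with any admissible rule.

*Proof.* Let $z=\pm1$ with probability $a/(2\lambda_0)$ each, and let $z=0$ otherwise. For $F\in\{F_+,F_-\}$, put

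$$\ell(x;z)=2\lambda_0zx+z^2\lambda_0F(x)/a .$$

The expected loss is $F$. When $z\ne0$, the gradient has sign $z$ and magnitude in $[\lambda_0,3\lambda_0]$. By (1), its $h$-th moment is at most

$$9a\lambda_0^{h-1}\le\tfrac92\,b^hW(1/2)^{h-1}\le(G/4)^h,$$

so Assumption 3 holds.

The clipped gradient is $\lambda z$ for both losses. If the Byzantine clients send zero, the trajectory has the same law for both. By (4), one of them has $\mathcal E_T\ge2\epsilon$ with probability at least $1/2$. □

**Lemma 5** (Long Windows Are Slow)**.** If $\alpha T\le L\Delta/(40a^2)$, then MC does not succeed with any admissible rule. The same holds for GC if $\lambda\ge3a$.

*Proof.* All honest clients receive exact gradients of one loss $F$ with $|F'|\le3a$, and the Byzantine clients copy their message. By unanimity, the iterate moves right whenever the common momentum $m_t$ is negative.

We define $F'$ on $[0,T\eta]$ so that $x_t=t\eta$. Outside this interval, $F'$ moves linearly to zero at rate $L$ and then stays zero. This extension adds at most $5a^2/L$ to the gap. By the *drop* we mean the maximum of $F(0)-F(x)$ over $[0,T\eta]$.

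*Case 1: $\eta\ge2\pi a/L$.* Choose $\rho\in[2\pi a/L,4\pi a/L]$ such that $\eta/\rho$ is an integer, and set $F'(x)=-a\cos(2\pi x/\rho)$. Every observed gradient equals $-a$. The drop is at most $2a^2/L$.

In the other cases, put $K=\lceil\pi a/(L\eta)\rceil$, so that $\pi a/L\le K\eta\le3\pi a/L$.

*Case 2: $\alpha K\ge1$ or $T<2K$.* Set $F'=-a$. Since $T\le(\alpha T+2)K$, the drop is at most $10(\alpha T+2)a^2/L$.

*Case 3: $\alpha K<1$ and $T\ge2K$.* Set

$$F'(x)=-a\sin\Big(\frac\pi K\Big(\frac x\eta+\frac12\Big)\Big)-2\alpha aK .$$

The drop is at most $2aK\eta/\pi+2\alpha aKT\eta\le(6+20\alpha T)a^2/L$. Define

$$\sigma_t=a\sum_{s=0}^{t-1}\sin\frac{\pi(s+1/2)}K=a\,\frac{\sin^2(\pi t/2K)}{\sin(\pi/2K)}\in[0,aK].$$

While the iterate moves right, the quantity $e_t=-m_t/\alpha-\sigma_t$ satisfies $e_0=0$ and

$$e_t=\beta e_{t-1}-\alpha\sigma_{t-1}+2\alpha aK>0 .$$

Thus $m_t<0$ in every round. Pairing rounds that are $K$ apart shows that the sum of $|F'|$ over each period of $2K$ rounds is at least $2\sigma_K\ge4aK/\pi$. Complete periods cover at least half of the rounds, so $\mathcal E_T\ge a/\pi$.

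In all three cases, $F$ is $L$-smooth and $\mathcal E_T>\epsilon$. The gap is at most $(20\alpha T+25)a^2/L$, which is at most $\Delta$ once $L\Delta\ge50a^2$. □

**Theorem 1** (Lower Bounds for All Constant Tunings)**.** Let $\epsilon\le c\,(G\wedge\sqrt{L\Delta})$ and $\nu_T\le1/320$. Fix any $\alpha,\eta,\lambda$ and any admissible rule. Then

$$\text{MC succeeds}\ \Longrightarrow\ T\ge c\,\mathcal T_\epsilon\,\nu_T^{-1/(h-1)},$$

$$\text{GC succeeds}\ \Longrightarrow\ T\ge c\,\mathcal T_\epsilon\log(1/\nu_T).$$

This remains true if success is required only in dimension one with identical honest distributions.

*Proof.* For MC, apply Lemma 3 with $\gamma=160\nu_T$ and $j=1$. Success requires $1/\alpha>W(160\nu_T)$.

For GC, Lemma 4 first gives $\lambda\ge\lambda_0\ge3a$. Apply Lemma 3 with $\gamma=1/2$ and $j=\lfloor\log_{40}(1/(8\nu_T))\rfloor\ge1$. Success requires $1/\alpha>jW(1/2)$.

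In both cases, Lemma 5 gives $T>L\Delta/(40a^2\alpha)$. Now substitute (1). □

## V. Matching Guarantees with Majority Aggregation

### A. Algorithm Design

We keep both algorithms and use the following rule `Maj` [13], [14]. For each input $v_i$, find the smallest radius of a ball around $v_i$ that contains more than $n/2$ inputs. Return the input with the smallest radius, breaking ties lexicographically. This rule is admissible, and it needs the same pairwise distances as nearest neighbor mixing.

### B. Theoretical Results and Analysis

**Lemma 6** (Majority Rule, Essentially from [14])**.** If more than $n/2$ inputs lie within distance $R$ of a point $\mu$, then `Maj` returns a point within $3R$ of $\mu$. In particular, `Maj` is $(\delta,18/\nu)$-robust.

*Proof.* Each of those inputs has radius at most $2R$. The winning ball therefore has radius at most $2R$, and it contains one of those inputs. This proves the first claim.

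Now let $S$ be a set of $\bar n$ inputs with empirical variance $V$. Fewer than $r/2$ of them are farther than $\sqrt{2V/\nu}$ from $\bar v_S$. Since $\bar n-r/2=n/2$, the first claim applies. □

Fix $0<\epsilon\le G\wedge\sqrt{L\Delta}$ and $\omega\in(0,1)$. Set $k=\lceil r/4\rceil$, $\Gamma=(8e/\nu)\,\omega^{-1/k}$ and $\eta=\alpha\epsilon/L$, where

$$\begin{aligned}\text{GC:}&\quad 1/\alpha=6(G/\epsilon)^q\log\Gamma,&&\lambda=\epsilon(G/\epsilon)^q,\\ \text{MC:}&\quad 1/\alpha=(G/\epsilon)^q\,\Gamma^{1/(h-1)},&&\lambda\ge G.\end{aligned} \tag{5}$$

Let $u_s^{(i)}$ be the vector that enters the momentum in round $s$, so it is clipped for GC and unclipped for MC. Write $\mathbb E_{s-1}$ for expectation given the first $s-1$ rounds, and define

$$Z_t^{(i)}=\sum_{s\le t}\alpha\beta^{t-s}\big(u_s^{(i)}-\mathbb E_{s-1}u_s^{(i)}\big).$$

Let $Y_t$ be the $k$-th largest value of $\|Z_t^{(i)}\|$ over $i\in\mathcal H$.

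**Lemma 7** (Upper Quantile of the Noise)**.** Under Assumption 3 and (5), we have $\frac1T\sum_{t=1}^TY_t\le\epsilon$ with probability at least $1-\omega$.

*Proof.* For each algorithm we find a convex increasing function $\Phi\ge0$ on $[0,\infty)$ and a number $A\le2\Phi(\epsilon)/\Gamma$ such that

$$\mathbb E\prod_{i\in I}\Phi(\|Z_t^{(i)}\|)\le A^k\qquad\text{for all }t\text{ and all }I\subseteq\mathcal H\text{ with }|I|=k. \tag{6}$$

This suffices. Indeed, $\Phi(Y_t)^k$ is at most the sum of these products over $I$. Jensen's inequality over $t$, followed by Markov's inequality, gives

$$\Pr\Big[\frac1T\sum_tY_t>\epsilon\Big]\le\binom nk\Big(\frac2\Gamma\Big)^k\le\Big(\frac{8e}{\nu\Gamma}\Big)^k=\omega .$$

*GC.* Put $p=(\epsilon/G)^q$. Then $p=\epsilon/\lambda=(G/\lambda)^h$. The Hessian of $y\mapsto\cosh\|y\|$ has norm at most $\cosh\|y\|$. For a centered $X$ with $\|X\|\le1/2$, Taylor's theorem therefore gives

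$$\mathbb E\cosh\|y+X\|\le(1+\mathbb E\|X\|^2)\cosh\|y\| .$$

The summands of $Z_t^{(i)}/(4\alpha\lambda)$ have norm at most $1/2$. Since $\|\mathrm{clip}_\lambda g\|^2\le\|g\|^h\lambda^{2-h}$, the summand of round $s$ has conditional second moment at most $p\beta^{2(t-s)}/16$. Given the past, the summands of different clients are independent.

Applying the inequality round by round proves (6) with $\Phi(y)=\cosh(y/(4\alpha\lambda))$ and $A=e^{p/(16\alpha)}$. Finally, $A/\Phi(\epsilon)\le2e^{-3p/(16\alpha)}\le2/\Gamma$.

*MC.* The map $y\mapsto\|y\|^{h-2}y$ is $(h-1)$-Hölder with constant $2^{2-h}$ [20]. Integrating along a segment gives, for a centered $X$,

$$\mathbb E\|y+X\|^h\le\|y\|^h+2\,\mathbb E\|X\|^h .$$

Let $Z_{t,s}^{(i)}$ be the sum of the first $s$ summands of $Z_t^{(i)}$. Then

$$\|Z_{t,s}^{(i)}\|^h+2G^h\sum_{s<s'\le t}(\alpha\beta^{t-s'})^h$$

is a nonnegative supermartingale in $s$ that starts at no more than $2G^h\alpha^{h-1}$. By conditional independence, its product over $i\in I$ is also a supermartingale. This proves (6) with $\Phi(y)=y^h$ and $A=2G^h\alpha^{h-1}=2\epsilon^h/\Gamma$. □

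**Theorem 2** (Convergence Guarantees)**.** Suppose that Assumptions 1–3 hold, $f<n/2$ and $\epsilon\le G\wedge\sqrt{L\Delta}$. Run GC or MC with `Maj` and the parameters above for $T\ge L\Delta/(\alpha\epsilon^2)$ rounds. Under every attack, with probability at least $1-\omega$,

$$\mathcal E_T\le30\epsilon+12H/\sqrt\nu .$$

For GC, the required number of rounds is $O\big(\mathcal T_\epsilon\big[\log\frac2\nu+\frac1r\log\frac1\omega\big]\big)$.

*Proof.* The difference $m_t^{(i)}-\nabla\mathcal L_{\mathcal H}(x_{t-1})$ is the sum of $Z_t^{(i)}$ and three further terms.

1) *Clipping bias.* This is zero for MC. For GC its norm is at most $G^h\lambda^{1-h}=\epsilon$, because $\|g-\mathrm{clip}_\lambda g\|\le\|g\|^h\lambda^{1-h}$.

2) *Heterogeneity.* This term is $D_t^{(i)}=\sum_{s\le t}\alpha\beta^{t-s}(\nabla\mathcal L_i-\nabla\mathcal L_{\mathcal H})(x_{s-1})$. Jensen's inequality gives $\sum_i\|D_t^{(i)}\|^2\le nH^2$. Hence fewer than $r/4$ clients have $\|D_t^{(i)}\|>2H/\sqrt\nu$.

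3) *Lag.* This term is $\Lambda_t=\sum_{s\le t}\alpha\beta^{t-s}\nabla\mathcal L_{\mathcal H}(x_{s-1})-\nabla\mathcal L_{\mathcal H}(x_{t-1})$. Assumption 1 gives $\|\Lambda_1\|\le\beta\sqrt{2L\Delta}$ and $\|\Lambda_t\|\le\beta\|\Lambda_{t-1}\|+L\eta$. Hence $\|\Lambda_t\|\le\beta^t\sqrt{2L\Delta}+\epsilon$.

Fewer than $r/4$ clients have $\|Z_t^{(i)}\|>Y_t$. So more than $\bar n-r/2=n/2$ honest momenta lie within distance

$$R_t=Y_t+2\epsilon+\beta^t\sqrt{2L\Delta}+2H/\sqrt\nu$$

of the true gradient. The clipping in MC does not increase this distance, since $\|\nabla\mathcal L_{\mathcal H}\|\le G\le\lambda$. By Lemma 6, the aggregate has error at most $3R_t$.

The normalized descent inequality [1, Lemma 5] states that

$$\mathcal L_{\mathcal H}(x_t)-\mathcal L_{\mathcal H}(x_{t-1})\le-\eta\|\nabla\mathcal L_{\mathcal H}(x_{t-1})\|+2\eta\|\widehat m_t-\nabla\mathcal L_{\mathcal H}(x_{t-1})\|+\frac{L\eta^2}2 .$$

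When $\widehat m_t=0$, it holds for any step of length at most $\eta$. Summing over $t$ gives

$$\mathcal E_T\le\frac\Delta{\eta T}+\frac{L\eta}2+\frac6T\sum_tR_t .$$

The first two terms total at most $3\epsilon/2$. The average of $\beta^t\sqrt{2L\Delta}$ is at most $\sqrt{2L\Delta}/(\alpha T)\le\sqrt2\,\epsilon$. Lemma 7 completes the proof. □

**Corollary 1** (Tight Round Complexities)**.** Suppose that $\epsilon\le c\,(G\wedge\sqrt{L\Delta})$, $H\le c\epsilon\sqrt\nu$, $\nu\le1/640$ and $r\ge C\log(\mathcal T_\epsilon/\nu)$. The least $T$ for which some constant parameters and some admissible rule succeed is

$$\Theta\big(\mathcal T_\epsilon\log(1/\nu)\big)\ \text{ for GC},\qquad\Theta\big(\mathcal T_\epsilon\,\nu^{-1/(h-1)}\big)\ \text{ for MC}.$$

*Proof.* Theorem 2, with accuracy $\epsilon/60$ and $\omega=1/4$, gives the upper bounds. For any $T$ up to those bounds, the condition on $r$ gives $\nu_T\le2\nu$. Theorem 1 then applies. □

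**Remark 1** (Consequences for [1])**.** Take $H=0$ and $\kappa=\Theta(1/\nu)$, and read the loss decrease in the parameters of [1] as $\Delta$. Theorems 1 and 2 of [1] then both assert that $\widetilde O(\mathcal T_\epsilon\nu^{-h/(2h-2)})$ rounds suffice. For GC, the polynomial can be replaced by a logarithm, and no admissible rule does better. For MC and $h<2$, the assertion contradicts Corollary 1 for every tuning. Its proof relies on the bound $\mathbb E\|m_t^{(i)}\|^h\le\alpha^{h-1}G^h$ in [1, Lemma 6]. That bound fails for a constant gradient of norm $G$, where $\|m_t^{(i)}\|\to G$.

## VI. Further Discussions and Extensions

### A. General Clients and Step Sizes

We now allow other client procedures and adaptive steps, under a different condition on the rule. As in [17], a stochastic gradient in this subsection is any unbiased random vector field that satisfies Assumption 3. It need not be the gradient of a sample loss. The proof of Theorem 2 covers such oracles, and it also permits a zero step when $\widehat m_t=0$.

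The server may use any update

$$x_t=-\sum_{s\le t}B_{t,s}\widehat m_s, \tag{7}$$

where the $B_{t,s}$ are nonnegative diagonal matrices that may depend on everything observed so far. This includes normalization, server momentum and Adam-type scaling.

**Definition 2** (Client Classes)**.** A client is *zero-respecting* if a coordinate of its message is nonzero only when that coordinate has been nonzero in one of its own stochastic gradients or in an earlier aggregate. Clients are *linear* if each message has the same coordinate-wise signs, including zeros, as $\sum_{s\le t}w_{t,s}g_s^{(i)}$, for deterministic weights $w_{t,s}\ge0$.

GC is zero-respecting, MC is linear, and linear clients are zero-respecting.

**Definition 3** (Steerable Rule)**.** A rule is steerable if the following holds for every set $R$ of $r$ honest clients. When all Byzantine clients copy one member of $R$, each output coordinate lies between the smallest and largest values of that coordinate among the messages of $R$.

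For $n=2f+1$, *every* $(\delta,\kappa)$-robust rule is steerable, because the copies and the original form $\bar n$ inputs of zero variance. The coordinate-wise median and the $f$-trimmed mean are steerable for every $r$, because at most $f$ values lie outside the stated interval.

**Lemma 8** (One-Sided Chain)**.** Let $N=\lfloor L\Delta/(124a^2)\rfloor\ge1$. There is an $L$-smooth $\mathcal L:\mathbb R^N\to\mathbb R$ with gap at most $\Delta$ such that:

1) $|\partial_j\mathcal L|\le9a$ for all $j$, and hence $\|\nabla\mathcal L\|\le\sqrt{L\Delta}$;
2) $\|\nabla\mathcal L(x)\|\ge a$ whenever $x[N]\le0$;
3) $\partial_j\mathcal L(x)=0$ whenever $j\ge2$, $x[j-1]\le0$ and $x[j]=0$.

*Proof.* Let $\psi(v)=3v^2-2v^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Let $\phi(v)=4\psi((v+2)/4)$. Define $\chi$ by $\chi(0)=0$ and $\chi'(v)=(-1)\vee(v\wedge0)$. With $u_0=1$, put

$$F(u)=\sum_{j=1}^N\big(\chi(u_j)-\psi(u_{j-1})\phi(u_j)\big).$$

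Then $F(0)\le0$ and $F\ge-4N$. Omitting the last term when $j=N$, we have

$$\partial_jF=\chi'(u_j)-\psi(u_{j-1})\phi'(u_j)-\psi'(u_j)\phi(u_{j+1})\in[-9,0].$$

The Hessian exists almost everywhere and has absolute row sums at most $1+\frac32+24+\frac92=31$.

If $j$ is the first index with $u_j<1$, then $\partial_jF\le-1$. This is because $\phi'\ge1$ on $[-1,1]$ and $\chi'=-1$ below $-1$. If $u_{j-1}\le0$ and $u_j=0$, all three terms vanish. Take $\mathcal L(x)=\frac{31a^2}LF\big(\frac{Lx}{31a}\big)$. □

**Theorem 3** (Lower Bounds for General Clients)**.** Let $\nu\le1/4$, $G\ge2\sqrt{L\Delta}$ and $\epsilon\le c\sqrt{L\Delta}$. Consider a steerable rule and a server of the form (7). Suppose that one of the following holds:

(a) the clients are zero-respecting, and $T\le c\,\mathcal T_\epsilon\log(1/\nu)$;

(b) the clients are linear, $\nu\log^2(nT)\le c$, and $T\le c\,\mathcal T_\epsilon\,(\nu\log(nT))^{-1/(h-1)}$.

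Then there are an instance with identical honest oracles and an attack such that, with probability at least $1/2$, every iterate $x_0,\dots,x_T$ has gradient norm greater than $\epsilon$.

*Proof.* Use the loss from Lemma 8. Let $\iota(x)$ be the largest $j$ with $\partial_j\mathcal L(x)\ne0$. The oracle perturbs only this coordinate. If the gradient vanishes, set $\iota(x)=0$ and add no noise. Since $\|\nabla\mathcal L\|\le G/2$, Assumption 3 holds whenever the noise has $L^h$ norm at most $G/2$.

Let $J_t=\max_{s\le t}\iota(x_{s-1})$, so $J_1=1$. *Stage $j$* consists of the rounds with $J_t=j$. Call round $t$ *blocked* if $\widehat m_t[J_t]\ge0$.

In every round, the adversary chooses a set $R$ of $r$ honest clients and copies one member. The choice is arbitrary unless specified below. By induction, all messages, aggregates and iterates through round $t$ are supported on the first $J_t$ coordinates. Property 3 gives $J_{t+1}\le J_t+1$.

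While all rounds of stage $j$ are blocked, (7) gives $x_t[j]\le0$, and property 3 prevents the next stage from starting. Thus $x_t[N]>0$ requires an unblocked round in each of the $N$ stages. By property 2, it suffices to prevent this through round $T$.

*Part (a).* The oracle multiplies coordinate $\iota(x)$ by $z/p$, where $z\sim\mathrm{Bernoulli}(p)$ and $p=(2b/G)^q\le1/2$. The noise has $L^h$ norm at most $18a\,p^{-1/q}=G/2$.

As long as possible, choose $R$ among the clients that have drawn $z=0$ throughout the current stage $j$. By induction, their messages and the aggregate have a zero in coordinate $j$. These rounds are blocked.

Put $W=\lfloor\log(1/(2\nu))/(2p)\rfloor$. A client draws $W$ consecutive zeros with probability at least $e^{-2pW}\ge2\nu$. The number of such clients is binomial with mean at least $r$. A binomial variable is at least the floor of its mean with probability at least $1/2$ [21].

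Hence, given the past when a stage starts, the probability of an unblocked round among its first $W$ rounds is at most $1/2$. The number of stages with such a round is stochastically dominated by $\mathrm{Binomial}(N,1/2)$. With probability at least $1/2$, passing all stages therefore takes more than $NW/2$ rounds. Finally, $NW/2\ge c\,\mathcal T_\epsilon\log(1/\nu)$.

*Part (b).* Put $\gamma=32\nu\log(4nT^4)$ and $W=W(\gamma)\wedge T$. The hypothesis ensures that $\gamma\log(14W)\le1/2$. The oracle adds $|\xi|-\mathbb E|\xi|$ to coordinate $\iota(x)$, with $\xi$ from Lemma 2. This noise has $L^h$ norm at most $G/2$. Since $\mathbb E|\xi|\le b/2$ and $9a=b/2$,

$$g_s^{(i)}[j]\ge|\xi_s^{(i)}|-b\qquad\text{when }\iota(x_{s-1})=j. \tag{8}$$

Partition the honest clients into $r$ groups, each of size at least $1/(4\nu)$. Fix $t,j\le T$. Put $\widetilde w_s=w_{t,s}$ if $s\le t$ is among the first $W$ rounds of stage $j$ and $\iota(x_{s-1})=j$. Otherwise put $\widetilde w_s=0$. Each $\widetilde w_s$ is determined before the samples of round $s$ are drawn. Let $\Sigma=\sum_s\widetilde w_s$.

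Fix a group and a number $S>0$. Say that round $s$ has a *hit* if $\widetilde w_s|\xi_s^{(i)}|>bS$ for some member $i$ of the group. Define

$$\pi_s=\frac{\gamma\widetilde w_s}{8\nu S}\,\mathbf 1\Big\{\frac S{4W}\le\widetilde w_s\le S\Big\}.$$

By (2), the conditional probability of no hit in round $s$ is at most $e^{-\pi_s}$. Therefore $\mathbf 1\{\text{no hit through round }s\}\exp(\sum_{s'\le s}\pi_{s'})$ is a supermartingale.

At most $W$ weights are nonzero. So if $S/2\le\Sigma\le S$, the rounds with $\pi_s>0$ carry weight at least $S/4$. Markov's inequality gives

$$\Pr[\text{no hit and }S/2\le\Sigma\le S]\le e^{-\gamma/(32\nu)}=\frac1{4nT^4}.$$

Whenever $\Sigma>0$, the condition $S/2\le\Sigma\le S$ holds for one of the at most $T^2$ deterministic numbers $S=uw_{t,s}$, with integers $1\le u\le T$ and $s\le t$. To see this, round $\Sigma$ up to a multiple of the largest $\widetilde w_s$.

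Take a union bound over $t$, $j$, these values of $S$, and the groups. With probability at least $3/4$, for all $t$ and $j$, every group contains a client with $\sum_s\widetilde w_s|\xi_s^{(i)}|\ge b\Sigma$.

Suppose that $t$ is among the first $W$ rounds of stage $j$. For $s\le t$ with $\iota(x_{s-1})\ne j$, we have $\iota(x_{s-1})<j$ and hence $g_s^{(i)}[j]=0$. By (8), the $r$ clients just found all send a nonnegative $j$-th coordinate. Choosing them as $R$ blocks round $t$. Passing all stages thus takes more than $NW$ rounds, and $NW\ge T$ by (1). □

**Corollary 2** (The Smallest Resilient System)**.** Let $n=2f+1\ge5$, $H=0$, $G\ge2\sqrt{L\Delta}$ and $\epsilon\le c\sqrt{L\Delta}$. In the oracle model of this subsection, optimize over all robust rules and all servers of the form (7).

1) Zero-respecting clients have round complexity $\Theta(\mathcal T_\epsilon\log n)$, attained by GC with `Maj`.
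2) If $n\ge C\log^2\mathcal T_\epsilon$, linear clients have round complexity $\widetilde\Theta(\mathcal T_\epsilon n^{1/(h-1)})$, attained by MC with `Maj`.

*Proof.* Apply Theorems 2 and 3 with $\nu=1/n$. The rule `Maj` is robust by Lemma 6. In the second case, the condition on $n$ gives $\log^2(nT)\le cn$ for every $T$ up to the upper bound. □

### B. Scope of the Lower Bounds

The lower bounds concern the stated classes of methods, and some restriction on the server is needed for the separation. A server that stores each client's unclipped momenta can recover $g_t^{(i)}=(m_t^{(i)}-\beta m_{t-1}^{(i)})/\alpha$ and then simulate GC itself.

We claim optimality only for small $\nu$. When $\delta$ is small, Theorem 2 remains valid, but it captures neither the speedup from many clients nor the $\sqrt\delta H$ error floor.

## VII. Conclusions

Near the breakdown point, the order of clipping and averaging determines the cost of Byzantine resilience in the framework of [1]. Under the conditions of Corollary 1, clipping first costs a factor of order $\log(1/\nu)$, and averaging first costs a factor of order $\nu^{-1/(h-1)}$. No admissible rule or constant tuning improves either factor. For $n=2f+1$, under the conditions of Corollary 2, the separation persists with adaptive step sizes and predetermined averaging schedules, and gradient clipping is optimal among zero-respecting client procedures.

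## References

[1] Y. Tao, Z. Zhang, D. Wang, D. Yu, X. Cheng, and F. Dressler, "Byzantine-resilient federated learning under heterogeneity and heavy tails."

[2] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *ICML*, 2021.

[3] S. P. Karimireddy, L. He, and M. Jaggi, "Byzantine-robust learning on heterogeneous datasets via bucketing," in *ICLR*, 2022.

[4] Y. Allouah, S. Farhadkhani, R. Guerraoui, N. Gupta, R. Pinot, and J. Stephan, "Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity," in *AISTATS*, 2023.

[5] Q. Shi, J. Peng, K. Yuan, X. Wang, and Q. Ling, "Optimal complexity in Byzantine-robust distributed stochastic optimization with data heterogeneity," arXiv:2503.16337, 2025.

[6] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

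[7] A. Bolatov, S. Horváth, M. Takáč, and E. Gorbunov, "Byzantine-robust optimization under $(L_0,L_1)$-smoothness," arXiv:2603.12512, 2026.

[8] J. Zhang, S. P. Karimireddy, A. Veit, S. Kim, S. Reddi, S. Kumar, and S. Sra, "Why are adaptive methods good for attention models?" in *NeurIPS*, 2020.

[9] A. Cutkosky and H. Mehta, "High-probability bounds for non-convex stochastic optimization with heavy tails," in *NeurIPS*, 2021.

[10] F. Hübler, I. Fatkhullin, and N. He, "From gradient clipping to normalization for heavy tailed SGD," in *AISTATS*, 2025.

[11] Z. Liu and Z. Zhou, "Nonconvex stochastic optimization under heavy-tailed noises: Optimal convergence without gradient clipping," in *ICLR*, 2025.

[12] H. Chen, D. N. Sridharan, and D. Steurer, "Outlier-robust mean estimation near the breakdown point via sum-of-squares," in *SODA*, 2025.

[13] A. Nemirovski and D. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

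[14] D. Hsu and S. Sabato, "Loss minimization and parameter estimation with heavy tails," *Journal of Machine Learning Research*, vol. 17, 2016.

[15] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, vol. 32, 1986.

[16] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, 2020.

[17] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, vol. 199, 2023.

[18] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, vol. 22, 1994.

[19] A. Wintner, *Asymptotic Distributions and Infinite Convolutions*. Edwards Brothers, 1938.

[20] A. Rodomanov and Y. Nesterov, "Smoothness parameter of power of Euclidean norm," *Journal of Optimization Theory and Applications*, vol. 185, 2020.

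[21] R. Kaas and J. M. Buhrman, "Mean, median and mode in binomial distributions," *Statistica Neerlandica*, vol. 34, 1980.

[22] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," in *ALT*, 2023.
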